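\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Towards Optimal Expressive Power per Parameter:\\ A Sharp State-Design Threshold for the RX-CX Ansatz\\ up to Nearly Linear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hardware-efficient ansatz should obtain much expressive power from few parameters and few two-qubit gates.
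Wu et al.\ showed that the $n$-qubit RX-CX ansatz with linear entanglement never has more than $\lfloor(3n^2+1)/4\rfloor$ effective parameters, and recommended a richer architecture.
We ask how far any architecture can improve on RX-CX when expressive power is measured by the order $t$ up to which the output is a state $t$-design in trace distance.
For $2\le t\le n/\log_2^{23}n$, we prove that the design error of RX-CX with uniformly random angles falls from $1-o(1)$ to $o(1)$ at $(1+o(1))\max\{2t/\log_2t,\ \log_2n\}$ layers.
We also prove that every fixed, ancilla-free architecture of rotation gates needs $(2-o(1))\,nt/\log_2t$ effective parameters for vanishing error, under any distribution of its angles, when $t\to\infty$ and $\log t=o(n)$.
The two results match, including the constant, for $\log_2n\,\log_2\log_2n\le t\le n/\log_2^{23}n$.
In this range no such architecture saves a constant fraction of the parameters of RX-CX, or more than a factor $4+o(1)$ of its CX gates.
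\end{abstract}

\section{Introduction}

A variational quantum algorithm searches among the states prepared by a parameterized circuit, called the ansatz.
On near-term devices the usual choice is a hardware-efficient ansatz (HEA), in which single-qubit rotations alternate with a fixed pattern of CX gates.
Each parameter has to be trained and each CX gate adds noise, so one wants to know how much expressive power these two resources can buy.

Wu, Li, Wang, Feng, Ding and Xie~\cite{wu} approached this question by counting \emph{effective parameters}, those that remain after all rotations that can be merged have been merged.
Their baseline is the RX-CX ansatz, which has only $x$-axis rotations and a chain of CX gates.
They proved that on $n$ qubits it has at most $\lfloor(3n^2+1)/4\rfloor$ effective parameters at any depth.
They judged it ineffective, and recommended an RX-RZ-CX ansatz with about four effective parameters per CX gate.

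A parameter count does not say how well the output states are spread over the Hilbert space.
The standard statistical measure of this~\cite{sim} compares $t$ copies of the output, at random angles, with $t$ copies of a Haar-random state.
If the two are close, the ansatz is an approximate \emph{state $t$-design}.
Here RX-CX looks like a poor candidate.
Its rotations all commute, its wiring is not random, and its generators satisfy many three-term relations, as the entries of Pascal's triangle do.

We show that over a wide range of $t$ it is nevertheless asymptotically the best possible use of parameters.
All logarithms are to base 2 unless written $\ln$, and errors are in trace distance.
\textbf{First}, one rotation contributes at most about $\frac12\log t$ bits to the entropy of $t$ copies, while a design needs about $nt$ bits.
\textbf{Second}, RX-CX is a $t$-design when $t$ random binary Pascal arrays can be recovered from their entrywise integer sum.
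Once one column of every array is known, recovering the next is a coin weighing problem, which needs about $2t/\log t$ rows.
\textbf{Third}, although no column is known at the start, a wrong decomposition cannot stay consistent with the sum for long.
Proving this is the main technical step.

The paper makes three contributions.
\begin{enumerate}
\item A lower bound. For $t\to\infty$ with $\log t=o(n)$, a fixed ancilla-free architecture with vanishing $t$-design error has at least $(2-o(1))nt/\log t$ effective parameters. If it is made of CX and single-qubit gates, it has at least $(\frac12-o(1))nt/\log t$ CX gates (Corollary~\ref{cor:lower}).
\item A sharp threshold. For $2\le t\le n/\log^{23}n$, RX-CX with uniform angles becomes a $t$-design at $(1+o(1))\max\{2t/\log t,\log n\}$ layers, for every order of the CX gates (Theorem~\ref{thm:threshold}). If also $t\ge\log n\log\log n$, it attains the parameter bound (Corollary~\ref{cor:optimal}).
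\item A statistical meaning for the bound of~\cite{wu}. At any fixed error and any depth of at least $n$ layers, the largest design order of RX-CX is $n^{1+o(1)}$ (Corollary~\ref{cor:deep}).
\end{enumerate}

\subsection{Related Work}

Sim et al.~\cite{sim} compare the moments of an ansatz with the Haar moments in Hilbert--Schmidt norm and through fidelity statistics.
We use the trace norm, which measures distinguishability.
The description of repeated CX layers by matrices over $\F$ appears in~\cite{yeung}.

Nakata, Koashi and Murao~\cite{nkm} built state designs from diagonal circuits by reducing the question to the recovery of a multiset of bit strings.
We use the same kind of reduction.
Bostanci et al.~\cite{hps} proved that $O(nt^2)$ rotations about random $Z$-strings give an approximate state $t$-design.
Cui et al.~\cite{cui} obtained state designs from random phase functions on overlapping blocks of logarithmic size, and proved depth lower bounds from local collisions.
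The $\log n$ term in our threshold has the same origin.

Much is known about the order of growth of design costs.
Brand\~ao, Harrow and Horodecki~\cite{bhh} proved a lower bound of order $nt/\log(nt)$ gates for unitary designs.
On a line, unitary designs have been constructed in depth $O(t\log t+\log(n/\eps))$~\cite{liu} and then $O(t+\log(n/\eps))$~\cite{quad}, for $t$ up to a constant times $n$.
The closest result is that of Li et al.~\cite{li}, who obtain the optimal orders $\Theta(nt/\log n)$ for size and $\Theta(t/\log n)$ for depth when $t$ is polynomial in $n$.
These three constructions give unitary designs with relative error, a stronger property than ours, and their costs are stated up to constant factors.
What we add is the leading constant for state designs, together with the fact that a fixed, commuting, nearest-neighbour template attains it.
To our knowledge neither was known.

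Several of our tools are borrowed.
The threshold $2t/\log t$ comes from coin weighing~\cite{er,sc}, and Lemma~\ref{lem:rigid} is the usual first-moment calculation from that subject.
A cost of $\frac12\log t$ bits per parameter is known for compressing $t$ copies of a state from a fixed finite-dimensional family~\cite{hayashi,yang}.
We need a version that is uniform in the number of parameters.
Lemma~\ref{lem:stable} uses derivatives of the log-characteristic function, as in independent component analysis~\cite{yeredor,gvx}, and a fixed-point argument modelled on tensor power iteration with incoherent components~\cite{agj}.

\section{Preliminary}

\subsection{State Design Basics}

For a random $n$-qubit pure state $\ket\psi$, put $\rho_t=\E\,(\ket\psi\bra\psi)^{\otimes t}$.
For a Haar-random state this operator is the maximally mixed state $\rho_t^{\rm Haar}$ on the symmetric subspace, whose dimension is
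\[
N_t=\binom{2^n+t-1}{t}\ \ge\ \frac{2^{nt}}{t!}\ \ge\ 2^{t(n-\log t)} .
\]
The \emph{$t$-design error} is $\frac12\|\rho_t-\rho_t^{\rm Haar}\|_1\in[0,1]$.
Trace distance contracts under channels.
Hence the error cannot grow when $t$ is decreased, or when an independent random unitary is applied to $\ket\psi$.
A fixed unitary leaves it unchanged.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\one$ for an all-ones vector.

\subsection{Ansatz Architectures}

A \emph{$K$-rotation ansatz} applies a fixed sequence of gates to $\ket0^{\otimes n}$, with no ancillas.
Exactly $K$ of the gates have the form $e^{-i\theta_aP_a/2}$, where $P_a$ is a fixed Hermitian operator with $P_a^2=I$.
The others are arbitrary fixed unitaries.
Merging two rotations deletes one gate and changes the angle of another.
So an ansatz with $K$ effective parameters in the sense of~\cite{wu} is a $K$-rotation ansatz, with some induced distribution of the angles.

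The \emph{RX-CX ansatz with $L$ layers} acts on qubits $0,\dots,n-1$.
Each layer applies an RX gate to every qubit and then an entanglement layer.
The entanglement layer consists of the $n-1$ CX gates with control $i$ and target $i-1$, in an arbitrary order that is the same in all layers.
This covers the linear and the modified linear entanglement of~\cite{wu}.
We write $\eps(n,L,t)$ for the $t$-design error when the $nL$ angles are independent and uniform in $[0,2\pi)$.
It is nonincreasing in $L$ and nondecreasing in $t$.
All our bounds are uniform in the order of the CX gates.

\section{Expressive Power Analysis}\label{sec:analysis}

\subsection{Effective Parameters of an Arbitrary Ansatz}

We begin with the limit that applies to all architectures.
The rotations need not commute and their angles may be correlated.

\begin{theorem}[Parameter lower bound]\label{thm:lower}
Let $t\ge1$. If a $K$-rotation ansatz on $n$ qubits has $t$-design error $\eps$ under some distribution of its angles, then
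\[
\frac K2\log(6t)\ \ge\ (1-\eps)\,t\,(n-\log t)-1 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{corollary}\label{cor:lower}
Let $t\to\infty$ with $\log t=o(n)$. A $K$-rotation ansatz with $t$-design error $o(1)$ has $K\ge(2-o(1))nt/\log t$.
A fixed ancilla-free arrangement of CX gates and arbitrary random single-qubit gates with error $o(1)$ has at least $(\frac12-o(1))nt/\log t$ CX gates.
\end{corollary}
\begin{proof}
The first claim is immediate.
For the second, use Euler decompositions and pass a $z$-rotation through each control and an $x$-rotation through each target, as in~\cite{smb}.
A circuit with $k$ CX gates becomes a $(3n+4k)$-rotation ansatz.
\end{proof}

\subsection{Design Order of the RX-CX Ansatz}

With $K=nL$, Theorem~\ref{thm:lower} allows a design order of about $\frac12L\log L$.
Our main result is that RX-CX reaches this order, provided the chain is somewhat longer than the circuit is deep and $2^L$ is large compared with $nt^2$.

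\begin{theorem}[Design error of RX-CX]\label{thm:main}
For every $\gamma\in(0,1)$ there is $L_0$ such that the following holds. Let $L\ge L_0$ and $n\ge L\log^{23}L$, and put
\[
t=\Big\lfloor\frac{1-\gamma}{2}\,L\log L\Big\rfloor,\qquad m=\Big\lfloor\frac{n}{L\log^{23}L}\Big\rfloor .
\]
Then $\eps(n,L,t)\le5nt^2\,2^{-L}+L^{-m/2}$.
\end{theorem}
\begin{proof} See Appendices~\ref{app:array}--\ref{app:main}. \end{proof}

Below the corresponding depths, the error tends to its largest possible value.

\begin{proposition}[Too few layers]\label{prop:converse}
Fix $\eta\in(0,1)$ and let $n\to\infty$. Then $\eps(n,L,t)\to1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $t\ge2$ and $1\le L\le(1-\eta)\log n$;
\item[(b)] $t\to\infty$, $\log t=o(n)$ and $1\le L\le(1-\eta)\,2t/\log t$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:threshold}. \end{proof}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
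Fix $\eta\in(0,1)$, let $2\le t=t(n)\le n/\log^{23}n$, and put $L_*=\max\{2t/\log t,\ \log n\}$. As $n\to\infty$,
\[
\eps(n,L,t)\to\begin{cases}1&\text{if }1\le L\le(1-\eta)L_*,\\ 0&\text{if }L\ge(1+\eta)L_*.\end{cases}
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:threshold}. \end{proof}

The alternating entanglement of~\cite{wu} applies the same CX gates in two rounds of disjoint pairs, with an extra RX layer between the rounds.
The error of $2L$ such layers lies between $\eps(n,L+1,t)$ and $\eps(n,L,t)$ (Appendix~\ref{app:array}).
Its threshold is therefore $2L_*$ layers, at asymptotically the same CX count.

\subsection{How Far the RX-CX Ansatz Can Be Improved}

\begin{corollary}[Optimality per parameter]\label{cor:optimal}
Let $\log n\log\log n\le t\le n/\log^{23}n$ and $n\to\infty$.
RX-CX reaches $t$-design error $o(1)$ with $(2+o(1))nt/\log t$ rotations and $(2+o(1))nt/\log t$ CX gates.
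Among the architectures of Corollary~\ref{cor:lower}, the first number is optimal up to a factor $1+o(1)$ and the second up to a factor $4+o(1)$.
\end{corollary}
\begin{proof}
Here $L_*=2t/\log t$ for large $n$. Let $\eta\to0$ slowly enough in Theorem~\ref{thm:threshold}, and compare with Corollary~\ref{cor:lower}.
\end{proof}

The upper limit on $t$ cannot be raised by more than a polylogarithmic factor, because the parameter merging found in~\cite{wu} then takes over.

\begin{corollary}[Deep circuits]\label{cor:deep}
Fix $\eps_0\in(0,1)$ and let $L\ge n\to\infty$. The largest $t$ with $\eps(n,L,t)\le\eps_0$ satisfies
\[
\Big(\frac12-o(1)\Big)\frac{n}{\log^{22}n}\ \le\ t\ \le\ \frac{3+o(1)}{8(1-\eps_0)}\,n\log n .
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:main} with $\lfloor n/\log^{23}n\rfloor$ layers and use monotonicity in $L$.
For the upper bound, the ansatz has at most $\lfloor(3n^2+1)/4\rfloor$ effective parameters for every CX order~\cite[Propositions 3.2 and 3.3]{wu}.
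Theorem~\ref{thm:lower} then excludes $t=\lceil c\,n\log n\rceil$ for any fixed $c>3/(8(1-\eps_0))$ and large $n$.
Monotonicity excludes all larger $t$.
\end{proof}

\section{Evaluation}

Our evaluation is analytic, and we report no simulations.
Table~\ref{tab} applies the results to the three architectures tested in~\cite{wu}.
The upper bound in the RX-RZ-CX row comes from setting all RZ angles to zero.

\begin{table}[h]
\centering
\caption{Cost of $t$-design error $o(1)$ under the best distribution of angles, in units of $(1+o(1))\,nt/\log t$, for $\log n\log\log n\le t\le n/\log^{23}n$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
architecture & effective parameters & CX gates\\ \hline
RX-CX, linear entanglement & $2$ & $2$\\
RX-CX, alternating entanglement & $2$ & $2$\\
RX-RZ-CX, alternating entanglement & at least $2$ & between $1/2$ and $2$\\
any fixed ancilla-free HEA of rotations and CX gates & at least $2$ & at least $1/2$\\ \hline
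\end{tabular}
\end{table}

\textbf{Effect of a second rotation axis.}
Noncommuting rotations do not raise the design order per parameter in this range.
They can help only by fitting more parameters around each CX gate.
This supports the figure of merit chosen in~\cite{wu}, and limits the gain to a factor of four.

\textbf{Scope.}
The statements are asymptotic, and the exponent $23$ has not been optimized.
They give no useful bound at the sizes simulated in~\cite{wu}.
A design also need not contain any given target state.
Every RX-CX output has amplitudes of equal modulus in the $X$ basis, so our results are consistent with the poor molecular energies reported there.

\section{Discussion}

Three questions remain open.

\textbf{The saturated ansatz.}
Corollary~\ref{cor:deep} leaves a polylogarithmic gap.
We expect the true order to be $\Theta(n\log n)$, but have not proved it.
Most of the loss occurs in Lemma~\ref{lem:stable}.

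\textbf{The factor of four.}
We do not know whether the alternating RX-RZ-CX ansatz attains $(\frac12+o(1))nt/\log t$ CX gates.
Our upper bound relies on commuting rotations.

\textbf{Larger orders.}
Corollary~\ref{cor:lower} holds for all growing $t=2^{o(n)}$.
Its constant may still be attained beyond $t=n\log n$, but this would need a different architecture.

\section{Conclusion}

For design orders between $\log n\log\log n$ and $n/\log^{23}n$, a state $t$-design with vanishing trace-distance error costs $(2+o(1))nt/\log t$ rotation parameters in a fixed ancilla-free architecture.
The RX-CX ansatz with uniform angles attains this cost, at a sharp threshold in depth.
Its quadratic parameter ceiling stops the growth of its design order only at $t=n^{1+o(1)}$.

\appendix
\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Theorem~\ref{thm:lower}: Parameter Lower Bound}\label{app:lower}

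Write $H$ for von Neumann entropy and $D(\cdot\|\cdot)$ for relative entropy.
By conjugating the $P_a$, we may move all fixed gates to the start, so that the ansatz applies $K$ rotations to a fixed state.
Let $\mathcal T_a$ be conjugation by $(e^{-i\alpha P_a/2})^{\otimes t}$, averaged over $\alpha\in[0,2\pi)$.
This is the pinching onto the eigenspaces of $\sum_{j=1}^tP_a^{(j)}$, where $P_a^{(j)}$ acts on copy $j$.

Fix any angles $\theta$, and let $\pi_a$ be the pure state of $t$ copies after $a$ rotations.
Put $\sigma_0=\pi_0$ and $\sigma_a=\mathcal T_a\sigma_{a-1}$. These states do not depend on $\theta$.
We have $\mathcal T_a\pi_a=\mathcal T_a\pi_{a-1}$, and the nonzero eigenvalues of this state form a binomial distribution with $t$ trials.
An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$~\cite{ct}.
Since $v\le t/4$, we get $H(\mathcal T_a\pi_{a-1})\le\frac12\log(6t)$.

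The pinching inequality $\pi_a\le(t+1)\mathcal T_a\pi_a$ shows inductively that $\pi_a$ is supported in the support of $\sigma_a$.
As $\sigma_a$ is block diagonal for the pinching,
\begin{align*}
D(\pi_a\|\sigma_a)&=-\tr\pi_a\log\sigma_a=-\tr(\mathcal T_a\pi_{a-1})\log\sigma_a\\
&=D(\mathcal T_a\pi_{a-1}\|\mathcal T_a\sigma_{a-1})+H(\mathcal T_a\pi_{a-1})
\ \le\ D(\pi_{a-1}\|\sigma_{a-1})+\tfrac12\log(6t),
\end{align*}
by data processing.
Thus $-\tr\pi_K\log\sigma_K\le\frac K2\log(6t)$ for every $\theta$.
Averaging over $\theta$ gives
\[
H(\rho_t)\le-\tr\rho_t\log\sigma_K\le\tfrac K2\log(6t).
\]
Two states at trace distance $\eps$ in dimension $N$ have entropies that differ by at most $\eps\log N+1$~\cite{aud}.
On the symmetric subspace this gives $H(\rho_t)\ge(1-\eps)\log N_t-1$, and the theorem follows. \qed

\subsection{The RX-CX Ansatz as a Pascal Array}\label{app:array}

Conjugate the circuit by a Hadamard gate on every qubit.
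The input becomes $2^{-n/2}\sum_{x\in\F^n}\ket x$, each RX becomes an RZ, and each CX now adds bit $i-1$ to bit $i$.
For $0\le s<L$, let the \emph{cell} $c_{s,i}(x)\in\F$ be the value of wire $i$ at rotation layer $s$ on input $x$. Then
\begin{equation}\label{eq:rec}
c_{0,i}=x_i,\qquad c_{s+1,0}=c_{s,0},\qquad c_{s+1,i}=c_{s,i}+c_{s+\delta_i,\,i-1}\quad(i\ge1).
\end{equation}
Here $\delta_i=1$ if wire $i-1$ is updated before wire $i$ in the entanglement layer, and $\delta_i=0$ otherwise.
Each $c_{s,i}$ is $x_i$ plus a linear form in $x_0,\dots,x_{i-1}$.
Up to a fixed unitary and a global phase, the output is
\[
2^{-n/2}\sum_x\exp\Big(\mathrm i\sum_{s,i}\theta_{s,i}\,c_{s,i}(x)\Big)\ket x ,
\]
with cells read as integers $0$ or $1$.

With $2L$ alternating layers, each extra rotation sees a wire value $c_{s,i}$ or $c_{s+1,i}$.
The cells that receive a uniform phase therefore include the first $L$ rows and lie in the first $L+1$ rows.
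This proves the comparison stated after Theorem~\ref{thm:threshold}.

For a tuple $X=(x^{(1)},\dots,x^{(t)})\in(\F^n)^t$, define $S(X)\in\mathbb Z^{L\times n}$ by
\[
S(X)_{s,i}=\sum_{j=1}^t(-1)^{c_{s,i}(x^{(j)})}.
\]
Averaging over the angles gives
\begin{equation}\label{eq:moment}
\rho_t=2^{-nt}\sum_{X,Y:\ S(X)=S(Y)}\ket X\bra Y .
\end{equation}
So $\rho_t$ is a mixture of the uniform superpositions over the fibres of $S$.
The weight of a fibre is the probability that a uniform $X$ lies in it.

Let $v_i=(c_{s,i})_{0\le s<L}\in\F^L$ be column $i$ of the array.

\begin{lemma}\label{lem:array}
Let $n\ge L$ and let $x$ be uniform in $\F^n$.
\begin{enumerate}
\item[(a)] For $i\ge1$ there is a linear map $\Lambda_i$ with $v_i=\Lambda_iv_{i-1}+x_i\one$.
\item[(b)] For $i\ge L-1$, the column $v_i$ is uniform conditionally on $x_0,\dots,x_{i-L}$. The column $v_{L-1}$ determines $x_0,\dots,x_{L-1}$.
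\item[(c)] For $L-1\le i\le n-2$ there is a list $u_i$ of $L$ cells which is an invertible linear function of $v_i$, and which is determined by $v_{i+1}$ up to adding $\one$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing~\eqref{eq:rec} over $s$ gives (a).

Let $(\Delta v)_s=v_s+v_{s+1}$, so that $\Delta$ shortens a vector by one entry.
By~\eqref{eq:rec}, $\Delta v_i$ is $v_{i-1}$ with its last entry deleted if $\delta_i=0$, and with its first entry deleted if $\delta_i=1$.
Hence for $0\le k\le L-1\le i$, the entries of $\Delta^kv_i$ are cells of column $i-k$.
Let $f_i$ list the first entries of $\Delta^0v_i,\dots,\Delta^{L-1}v_i$, and let $f_i'$ list their last entries.
Both lists are triangular, invertible linear functions of $v_i$.
Entry $k$ of $f_i$ is $x_{i-k}$ plus a form in earlier bits.
So, given $x_0,\dots,x_{i-L}$, the list $f_i$ is a bijective function of $x_{i-L+1},\dots,x_i$. This proves (b).

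Finally, $v_{i+1}$ determines $v_i$ except for one end entry.
Flipping the first entry of $v_i$ flips all of $f_i$, and flipping the last flips all of $f'_i$.
Take $u_i=f_i$ if $\delta_{i+1}=1$ and $u_i=f_i'$ otherwise.
\end{proof}

Let $V_i(X),U_i(X)\in\{\pm1\}^{L\times t}$ have $j$-th columns $(-1)^{v_i(x^{(j)})}$ and $(-1)^{u_i(x^{(j)})}$.
Their row sums $V_i\one$ and $U_i\one$ are parts of $S(X)$.
For uniform $X$ and $i\ge L-1$, each of these matrices is uniform.
Let $\Lambda_i$ act on sign matrices column by column, identifying $b\in\F$ with $(-1)^b$. Then
\begin{equation}\label{eq:step}
V_i=\Lambda_i(V_{i-1})\diag(z),\qquad z_j=(-1)^{x^{(j)}_i},
\end{equation}
and $z$ is uniform and independent of all earlier bits.

\subsection{Properties of Random Sign Matrices}

In this subsection and the next, $\ell=\log L$ and $t=\lfloor(1-\gamma)L\ell/2\rfloor$.
We take $L$ large in terms of $\gamma$, so that $L\le t\le L\ell$.
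Constants in $O(\cdot)$ are absolute.

Call $V\in\{\pm1\}^{L\times t}$ \emph{rigid} if $z=\one$ is the only $z\in\{\pm1\}^t$ with $Vz=V\one$.
Call it \emph{regular} if $A=V/\sqrt L$ has $\|A\|\le\ell$ and its columns, which are unit vectors, satisfy
\[
|\ip{a_j}{a_k}|\le\mu:=\ell/\sqrt L\qquad(j\ne k).
\]

\begin{lemma}\label{lem:rigid}
A uniform $V$ fails to be rigid with probability at most $t^22^{-L}$, and fails to be regular with probability at most $L^{-4}$.
\end{lemma}
\begin{proof}
Rigidity fails exactly when a nonempty set of columns sums to zero.
For a set of odd size this is impossible.
For a set of even size $d$ it has probability $\beta_d^L$, where $\beta_d=\binom d{d/2}2^{-d}$.
The sets with $d=2$ contribute at most $\frac12t^22^{-L}$.
For $d\ge4$ we have $\beta_d\le\min\{3/8,d^{-1/2}\}$.
The ranges $4\le d\le\sqrt t$, $\sqrt t<d\le t/\ell^3$ and $d>t/\ell^3$ therefore contribute at most
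\[
t^{\sqrt t+1}(3/8)^L,\qquad t^{t/\ell^3+1}\,t^{-L/4},\qquad 2^t(\ell^3/t)^{L/2}\le(\ell^3L^{-\gamma})^{L/2}.
\]
Each is $o(2^{-L})$.

By Hoeffding's inequality, some inner product exceeds $\mu$ in modulus with probability at most $t^2e^{-\ell^2/2}$.
Also, $\|V\|$ is at most twice the maximum of $\ip{y}{Vy'}$ over $\frac14$-nets of the two unit spheres, which have sizes at most $9^L$ and $9^t$.
So $\|V\|>\ell\sqrt L$ has probability at most $9^{L+t}e^{-\ell^2L/8}$.
Both bounds are $o(L^{-4})$.
\end{proof}

We next need two concentration estimates.
Let $z$ be uniform in $\{\pm1\}^t$, and let $z^k$ be $z$ with entry $k$ negated.
For a vector-valued function $\Phi$ on the cube, let $J_\Phi(z)$ be the matrix whose $k$-th column is $\Phi(z)-\Phi(z^k)$.
Call $\Phi$ \emph{$\kappa$-smooth} if $\|J_\Phi(z)\|\le\kappa$ for all $z$.

\begin{lemma}\label{lem:conc}
Let $\Phi$ and $\Psi$ be $\kappa$-smooth.
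\begin{enumerate}
\item[(a)] $\ln\E e^{\ip\xi{\Phi-\E\Phi}}\le\kappa^2|\xi|^2$ for all $\xi$. In particular $\operatorname{Var}\ip\xi\Phi\le2\kappa^2|\xi|^2$.
\item[(b)] If $\E\Phi=0$, $\E\Psi=0$ and $\|R\|\le1/(7\kappa^2)$, then $F=\ip\Phi{R\Psi}$ satisfies $\ln\E e^{F-\E F}\le27\kappa^4\|R\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For real $F$ put $|\nabla F|^2=\sum_k(F(z)-F(z^k))^2$.
We use the following inequality of Bobkov and G\"otze~\cite{bg}, with a non-optimal constant:
\begin{equation}\label{eq:bg}
\ln\E e^{F-\E F}\le b:=\ln\E e^{|\nabla F|^2}.
\end{equation}
To check the constant, let $0<s\le1$.
The log-Sobolev inequality on the cube~\cite{gross} and the variational formula for entropy give
\[
\Ent(e^{sF})\le\tfrac{s^2}8\,\E\big[|\nabla F|^2e^{sF}\big]\le\tfrac{s^2}8\big(\Ent(e^{sF})+b\,\E e^{sF}\big).
\]
Hence $\frac{d}{ds}\big(s^{-1}\ln\E e^{sF}\big)=\Ent(e^{sF})/(s^2\E e^{sF})\le b/7$, and integration gives~\eqref{eq:bg}.

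For $F=\ip\xi\Phi$ we have $|\nabla F|=|J_\Phi^T\xi|\le\kappa|\xi|$, which proves (a).

For (b),
\[
F(z)-F(z^k)=\ip{J_\Phi e_k}{R\Psi}+\ip\Phi{RJ_\Psi e_k}-(J_\Phi^TRJ_\Psi)_{kk},
\]
so $|\nabla F|^2\le3\kappa^2|R\Psi|^2+3\kappa^2|R^T\Phi|^2+3\kappa^4\|R\|_F^2$.
Linearize with a standard Gaussian vector $w$, as in~\cite{hkz}.
If $s_i$ are the singular values of $R$, part (a) gives
\[
\E e^{6\kappa^2|R\Psi|^2}=\E_w\E e^{\sqrt{12}\,\kappa\ip w{R\Psi}}\le\E_we^{12\kappa^4|R^Tw|^2}=\prod_i(1-24\kappa^4s_i^2)^{-1/2}\le e^{24\kappa^4\|R\|_F^2},
\]
since $24\kappa^4s_i^2\le\frac12$.
The same holds for $R^T\Phi$.
Now apply~\eqref{eq:bg} and Cauchy--Schwarz.
\end{proof}

Let $p_V$ be the law of $Vz$ for uniform $z$, and define the overlap
\[
\omega(V,V')=\sum_q\min\{p_V(q),p_{V'}(q)\}.
\]
Let $\dist(V,V')$ be the least number of entries in which $V$ and $V'$ differ after the columns of $V'$ are permuted and multiplied by signs.
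Regularity, $\omega$ and $\dist$ are unchanged by such signed permutations.
The next lemma says that matrices with large overlap are close.
It is important below that the exponent is linear in the distance.

\begin{lemma}[Stability]\label{lem:stable}
There is an absolute constant $C_0\ge1$ such that, with $\Gamma=C_0\ell^{20}$, all regular $V,V'$ satisfy
\[
\omega(V,V')\le\exp\Big(-\frac{\dist(V,V')}{\Gamma L}\Big).
\]
\end{lemma}
\begin{proof}
We may assume $\omega(V,V')=e^{-r}>0$.
Put $A=V/\sqrt L$ and $B=V'/\sqrt L$, with columns $a_j$ and $b_j$.
For $C\in\{A,B\}$, with columns $c_k$, write $\E_C$ for expectation over $q=Cz$.

\emph{Step 1: test functions have close means.}
Let $\nu$ be the normalized pointwise minimum of the two laws of $q$.
Its density with respect to either law is at most $e^r$.
By Jensen's inequality, $\E_\nu f-\E_Cf\le r+\ln\E_Ce^{f-\E_Cf}$ for every real function $f$.
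Applying this to $(f,A)$ and to $(-f,B)$ gives
\begin{equation}\label{eq:transfer}
\E_Bf-\E_Af\le2r+\ln\E_Ae^{f-\E_Af}+\ln\E_Be^{-(f-\E_Bf)}.
\end{equation}

Put $\lambda=1/\ell$, $\kappa=4\ell^2$ and $G=\lambda A^TC$, so that $\|G\|\le\ell$.
The maps $Cz$, $\sin(Gz)$ and $\cos(Gz)$, with entrywise sine and cosine, are $\kappa$-smooth.
For $Cz$ this is clear.
For the sine, entry $(j,k)$ of $J$ is $2\cos((Gz)_j)\,G_{jk}z_k$ plus a remainder of modulus at most $2G_{jk}^2$.
The main term has norm at most $2\ell$.
The remainder has absolute row and column sums at most $2\ell^2$, and hence norm at most $2\ell^2$.
The cosine is handled in the same way.

Let $\psi(q)$ be either $q$ or $\sin(\lambda A^Tq)$, and put $M=\E_B[q\,\psi(q)^T]-\E_A[q\,\psi(q)^T]$.
Both $q$ and $\psi(q)$ are odd in $z$, so they have mean zero, and Lemma~\ref{lem:conc}(a) gives $\|M\|\le4\kappa^2$.
Take $R=M/(108\kappa^4)$ and $f(q)=\ip q{R\psi(q)}$.
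By~\eqref{eq:transfer} and Lemma~\ref{lem:conc}(b),
\[
\frac{\|M\|_F^2}{108\kappa^4}\le2r+\frac{\|M\|_F^2}{216\kappa^4}.
\]
Similarly, put $y=(\E_B-\E_A)\cos(\lambda A^Tq)$ and take $f(q)=\ip y{\cos(\lambda A^Tq)}/(4\kappa^2)$.
Lemma~\ref{lem:conc}(a) gives $|y|^2/(4\kappa^2)\le2r+|y|^2/(8\kappa^2)$. Therefore
\begin{equation}\label{eq:tests}
\|M\|_F^2=O(\ell^8r)\ \text{ for both choices of }\psi,\qquad |y|^2=O(\ell^4r).
\end{equation}

\emph{Step 2: removing the covariance.}
Define
\[
\varphi_{C,j}=\prod_k\cos(\lambda\ip{a_j}{c_k}),\qquad \tau_{C,j}=\sum_kc_k\tan(\lambda\ip{a_j}{c_k}).
\]
Since $\sum_k\ip{a_j}{c_k}^2\le\ell^2$, we have $\varphi_{C,j}\ge\frac12$ and $|\tau_{C,j}|\le2\ell$.
The identity $\E_C\cos\ip\xi q=\prod_k\cos\ip\xi{c_k}$ and its gradient at $\xi=\lambda a_j$ give
\[
\E_C\cos(\lambda\ip{a_j}q)=\varphi_{C,j},\qquad \E_C[q\sin(\lambda\ip{a_j}q)]=\varphi_{C,j}\tau_{C,j}.
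\]
Now
\[
\varphi_{B,j}(\tau_{B,j}-\tau_{A,j})=(\varphi_{B,j}\tau_{B,j}-\varphi_{A,j}\tau_{A,j})-y_j\tau_{A,j},
\]
so~\eqref{eq:tests} yields $\sum_j|\tau_{B,j}-\tau_{A,j}|^2=O(\ell^8r)$.

Put
\[
g(u)=\frac{\tan\lambda u-\lambda u}{\tan\lambda-\lambda},\qquad Q_C(a)=\sum_kc_k\,g(\ip a{c_k}).
\]
The function $g$ is odd and $g(1)=1$.
The Taylor coefficients of the tangent are nonnegative, so $|g(u)|\le|u|^3$ on $[-1,1]$ and $\tan\lambda-\lambda\ge\lambda^3/3$.
We have
\[
\tau_{C,j}=\lambda CC^Ta_j+(\tan\lambda-\lambda)Q_C(a_j).
\]
The case $\psi(q)=q$ of~\eqref{eq:tests} gives $\|\lambda(BB^T-AA^T)A\|_F^2=O(\ell^8r)$. Hence
\begin{equation}\label{eq:Q}
\sum_j|Q_A(a_j)-Q_B(a_j)|^2=O(\ell^{14}r).
\end{equation}
Regularity of $V$ also gives
\begin{equation}\label{eq:fixed}
|Q_A(a_j)-a_j|\le\ell\sqrt t\,\mu^3\le\ell^5/L .
\end{equation}

\emph{Step 3: approximate fixed points of $Q_B$ lie near columns of $B$.}
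Fix $a=a_j$, and let $d=d_j$ be its Euclidean distance from $\{\pm b_1,\dots,\pm b_t\}$.
Suppose $d>0$, so that $d\ge2/\sqrt L$. We claim that
\begin{equation}\label{eq:claim}
|a-Q_B(a)|\ge d/(4\ell^3).
\end{equation}
Signed permutations of $B$ do not change $Q_B$, so assume that $b_1$ is nearest to $a$.
Put $u_k=\ip a{b_k}$.
Then $u_1=1-d^2/2=\max_k|u_k|$ and $\sum_ku_k^2\le\ell^2$.

Suppose first that $d\le\ell^{-3}$. For $k\ne1$ we have $|u_k|\le d+\mu$, so
\[
\Big|\sum_{k\ne1}b_kg(u_k)\Big|\le\ell\Big(\sum_{k\ne1}u_k^6\Big)^{1/2}\le\ell^2(d+\mu)^2\le d\Big(\frac2\ell+\frac{\ell^4}{\sqrt L}\Big).
\]
The component of $a$ orthogonal to $b_1$ has length $\sqrt{1-u_1^2}\ge d/\sqrt2$.
Thus $|a-Q_B(a)|\ge d/2$ for large $L$.

Suppose next that $d>\ell^{-3}$.
The set $I=\{k:|u_k|\ge\ell^{-5}\}$ has at most $\ell^{12}$ elements.
The Gram matrix of $(b_k)_{k\in I}$ has norm at most $1+\ell^{12}\mu$, so $\sum_{k\in I}u_k^2\le1+\ell^{12}\mu$.
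Using $u_1^2\le u_1$, we obtain
\[
\ip a{Q_B(a)}\le\sum_ku_k^4\le u_1^2(1+\ell^{12}\mu)+\ell^{-8}\le1-\frac{d^2}2+\ell^{12}\mu+\ell^{-8}\le1-\frac{d^2}4 .
\]
Thus $|a-Q_B(a)|\ge d^2/4\ge d/(4\ell^3)$, and~\eqref{eq:claim} holds in both cases.

\emph{Step 4: matching the columns.}
If $d_j>0$, then $\ell^5/L\le d_j/(8\ell^3)$ for large $L$.
So~\eqref{eq:fixed} and~\eqref{eq:claim} give $|Q_A(a_j)-Q_B(a_j)|\ge d_j/(8\ell^3)$, which is trivial if $d_j=0$.
By~\eqref{eq:Q}, $\sum_jd_j^2=O(\ell^{20}r)$.

Match each $a_j$ with $d_j<\frac12$ to its nearest $\pm b_k$.
No $k$ is used twice, since otherwise two columns of $A$ would have an inner product of modulus above $\frac12$.
Match the remaining columns arbitrarily, each at distance at most $2\le4d_j$.
This gives a signed permutation matrix $P$ with $\|A-BP\|_F^2\le16\sum_jd_j^2$.
Each differing entry contributes $4/L$ to the left side, so $\dist(V,V')=O(L\ell^{20}r)$.
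\end{proof}

\subsection{Theorem~\ref{thm:main}: Design Error of the RX-CX Ansatz}\label{app:main}

Let $X$ be uniform and write $V_i=V_i(X)$.
A \emph{rival} on an interval of columns is a sequence $(V_i')$ of rigid, regular sign matrices such that $V_i'\one=V_i\one$ throughout, and such that each matrix after the first has the form $\Lambda_i(V'_{i-1})\diag(z')$ for some sign vector $z'$.
It is a locally consistent explanation of $S(X)$.
Write $D_i=\dist(V_i,V_i')$.

Put $T=\lceil10\,\Gamma L\ln L\rceil$.
For an integer $d\ge1$, let $\mathcal B(a,d)$ be the event that $V_a,\dots,V_{a+T}$ are rigid and regular and that some rival on $[a,a+T]$ satisfies
\[
D_a\le2d\qquad\text{and}\qquad D_i\ge d\quad(a<i\le a+T).
\]

\begin{lemma}\label{lem:rival}
Conditionally on the bits $0,\dots,a$ of all copies, $\mathcal B(a,d)$ has probability at most $L^{-4d}$.
\end{lemma}
\begin{proof}
For a given sign matrix $W$ and vector $q$, at most one matrix $W\diag(z')$ is rigid and has row sums $q$.
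This follows from the definition of rigidity, and we use it twice.

First, permuting the columns of all matrices in a rival in the same way gives a rival with the same $D_i$.
So we may assume $V'_a=W\diag(z')$, where $W$ differs from $V_a$ in at most $2d$ entries.
Since $W$ determines $z'$, there are at most $(Lt+1)^{2d}\le L^{6d}$ starting matrices.
The list of them is determined by $V_a$.

Second, fix a starting matrix.
The rival is then unique for as long as it exists, and $V_i'$ is a function of $V_a,\dots,V_i$.
Condition on the bits up to $i-1$, and suppose that all requirements have been met so far.
The matrices $W=\Lambda_i(V_{i-1})$ and $W'=\Lambda_i(V'_{i-1})$ are now known.
Step $i$ can meet the requirements only if both are regular and $\dist(W,W')\ge d$.

By~\eqref{eq:step}, $q=V_i\one$ has law $p_W$.
If $V_i$ is rigid, then $p_W(q)=2^{-t}$.
If the rival continues, then $p_{W'}(q)\ge2^{-t}$.
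The values $q$ with both properties have total $p_W$-probability at most $\omega(W,W')$.
By Lemma~\ref{lem:stable}, this is at most $e^{-d/(\Gamma L)}$.

All $T$ steps therefore succeed with probability at most $e^{-Td/(\Gamma L)}\le L^{-10d}$.
A union bound over the starting matrices completes the proof.
\end{proof}

Put $N=T\lceil3\ell\rceil+1=O(L\ell^{22})$.
For large $L$ we have $N+L\le\lfloor L\ell^{23}\rfloor\le L^2$.
Take $m$ disjoint consecutive segments of $\lfloor L\ell^{23}\rfloor$ columns each, and call the last $N$ columns of a segment its \emph{block}.
A block is \emph{clean} if all its matrices $V_i$ are regular and no event $\mathcal B(a,d)$ occurs with $[a,a+T]$ inside it.

Condition on all bits before a segment.
By Lemma~\ref{lem:array}(b), each $V_i$ in its block is still uniform.
By Lemmas~\ref{lem:rigid} and~\ref{lem:rival}, the block fails to be clean with conditional probability at most
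\[
NL^{-4}+N\sum_{d\ge1}L^{-4d}\le3L^{-2}.
\]
Whether a block is clean depends only on the bits up to its end.
So the probability that at least half of the blocks fail is at most $2^m(3L^{-2})^{m/2}\le(4/L)^m$.

Call $X$ \emph{good} if its $t$ strings are distinct, all $V_i$ and $U_i$ with $i\ge L-1$ are rigid, and more than half of the blocks are clean.
This property is invariant under permuting the copies.
It fails with probability at most
\begin{equation}\label{eq:beta}
\beta:=t^22^{-n}+2nt^22^{-L}+(4/L)^m .
\end{equation}

\begin{lemma}\label{lem:unique}
If $X$ and $Y$ are good and $S(X)=S(Y)$, then $Y$ is a permutation of $X$.
\end{lemma}
\begin{proof}
Some block is clean for both tuples.
On it, the matrices $V_i(Y)$ form a rival for $X$.
Suppose that $D_a\ge1$ and that $[a,a+T]$ lies in the block.
The event $\mathcal B(a,\lceil D_a/2\rceil)$ does not occur, so $D_i<D_a/2$ for some $i\in(a,a+T]$.
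At the start of the block the distance is at most $Lt<2^{3\ell}$, and the block has room for $\lceil3\ell\rceil$ such halvings.
Hence $D_{i_0}=0$ for some $i_0\ge L$.

After permuting the copies of $Y$, we have $V_{i_0}(Y)=V_{i_0}(X)\diag(z)$ for some $z$.
The row sums agree, so rigidity gives $z=\one$.
We now spread this equality in both directions.

If $V_i(Y)=V_i(X)$, then~\eqref{eq:step} shows that $V_{i+1}(Y)$ and $V_{i+1}(X)$ differ only by column signs.
Rigidity makes them equal.
If $V_{i+1}(Y)=V_{i+1}(X)$ with $i\ge L-1$, then Lemma~\ref{lem:array}(c) shows that $U_i(Y)$ and $U_i(X)$ differ only by column signs.
Rigidity makes them equal too, and so $V_i(Y)=V_i(X)$.

Thus the matrices $V_i$ agree for all $i\ge L-1$.
They determine every bit, by Lemma~\ref{lem:array}(b) and the identity $c_{0,i}=x_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Permutations of the copies divide $(\F^n)^t$ into $N_t$ orbits, and each fibre of $S$ is a union of orbits.
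Let $N_{\rm good}$ be the number of good orbits. Each of them has $t!$ elements.
Since $t!N_t/2^{nt}=\prod_{j<t}(1+j2^{-n})\le e^{t^22^{-n}}$,
\[
\frac{N_{\rm good}}{N_t}\ge(1-\beta)\frac{2^{nt}}{t!\,N_t}\ge1-\beta-t^22^{-n}.
\]
By Lemma~\ref{lem:unique}, a fibre contains at most one good orbit.
At most $N_t-N_{\rm good}$ fibres contain an orbit that is not good.
So at least $2N_{\rm good}-N_t$ good orbits are entire fibres.

Let $\Pi$ project onto the span of the uniform superpositions over these orbits.
By~\eqref{eq:moment}, each such superposition is an eigenvector of $\rho_t$ with eigenvalue $t!/2^{nt}\ge1/N_t$.
So both $\rho_t$ and $\rho_t^{\rm Haar}$ dominate $\Pi/N_t$. With~\eqref{eq:beta}, this gives
\[
\eps(n,L,t)\le1-\frac{\tr\Pi}{N_t}\le2\beta+2t^22^{-n}\le5nt^22^{-L}+L^{-m/2}
\]
for large $L$.
\end{proof}

\subsection{Proposition~\ref{prop:converse} and Theorem~\ref{thm:threshold}: The Sharp Threshold}\label{app:threshold}

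\begin{proof}[Proof of Proposition~\ref{prop:converse}]
By~\eqref{eq:moment}, it suffices to find $o(N_t)$ fibres that together have probability $1-o(1)$.
The projector onto their uniform superpositions then has expectation $1-o(1)$ in $\rho_t$ and $o(1)$ in $\rho_t^{\rm Haar}$.

(a) By monotonicity we may take $t=2$. Let $X=(x,y)$ be uniform and put $w=x+y$.
Suppose that $v_i(w)=0$.
Keep the array of $w$ in the columns up to $i$, and replace the later columns by zero.
The result still satisfies~\eqref{eq:rec}, so it is the array of some $w'$.
Adding $w'$ to both strings exchanges their arrays in the columns up to $i$ and leaves the rest unchanged.
Hence $S(x+w',y+w')=S(x,y)$.
Two zero columns separated by a nonzero column give different $w'$.

By Lemma~\ref{lem:array}(b), the columns $v_{L-1}(w),v_{2L-1}(w),\dots$ are independent and uniform.
Group them into consecutive pairs.
The number of pairs of the form (nonzero, zero) is binomial with mean $\lfloor n/2L\rfloor\,2^{-L}(1-2^{-L})$, which tends to infinity.
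So for some $h\to\infty$, the fibre of $X$ has at least $h$ elements with probability $1-o(1)$.
There are at most $4^n/h=o(N_2)$ such fibres.

(b) Put $K=nL$. Each cell is a nonzero linear form, so $\E\|S(X)\|_F^2=Kt$.
By Markov's inequality, $\|S(X)\|_F^2\le Kt\log t$ with probability $1-o(1)$.
The unit cubes centred at the integer points of this ball lie in the ball of twice the radius.
The number of such points is therefore at most
\[
(8\pi e\,t\log t)^{K/2}\le2^{(1-\eta+o(1))nt}.
\]
This is $o(N_t)$, because $N_t\ge2^{(1-o(1))nt}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For the limit $1$, apply Proposition~\ref{prop:converse}(a) along those $n$ with $L_*=\log n$.
Along the remaining $n$ we have $t\to\infty$, and part (b) applies.

For the limit $0$, monotonicity lets us take $L=\lceil(1+\eta)L_*\rceil$.
Then $L\to\infty$ and $L\le n/\log^{23}n$ for large $n$.
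So Theorem~\ref{thm:main} applies with $\gamma=\eta/4$ and order $t'=\lfloor(1-\gamma)L\log L/2\rfloor$.

We have $t'\ge t$ for large $n$.
This is clear when $t\le L$.
Otherwise $t$ is large, $\frac12L\log L\ge(1+\eta-o(1))t$, and $(1-\gamma)(1+\eta)>1$.
Finally $n\le2^{L/(1+\eta)}$, so
\[
\eps(n,L,t)\le\eps(n,L,t')\le5(L\log L)^2\,2^{-\eta L/(1+\eta)}+L^{-1/2}\to0. \qedhere
\]
\end{proof}

\end{document}
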